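# Inertial forward-backward methods with large subgradient corrections: Newton paths and selection of minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barik and Pattanaik [6] introduced an inertial forward-backward algorithm whose extrapolation contains a subgradient correction of strength $\beta$, and whose initial data include a subgradient. We ask which minimizer it selects as $\beta\to\infty$. We consider composite convex problems in $\mathbb R^d$ with a nonempty bounded solution set $S$, a fixed damping parameter $\alpha\ge3$ and a fixed step size below $2/L$. The initial data determine a vector $w$, which is the initial subgradient of the objective if, for instance, the smooth part is affine. We prove that the algorithm first follows a Newton path. It then selects the maximizer of $\langle w,\cdot\rangle$ over $S$, provided that the $\varepsilon$-solutions of this bilevel problem have diameter $o(1/\log(1/\varepsilon))$. The condition holds for semialgebraic objectives whenever the maximizer is unique, and $o$ cannot be replaced by $\mathcal O$. When the maximizer is unique, the selection error is exponentially small in $\beta$ for the Lasso, and zero for linear programs once $\beta$ is large. On linear programs the iterates pass through the vertices of the parametric simplex path.

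**Keywords.** *Composite convex optimization, Inertial forward-backward algorithm, Subgradient correction, Selection of minimizers, Parametric simplex method*

**MSC codes.** *37N40, 65K05, 90C05, 90C25*

## 1 Introduction

We consider the problem

$$\min_{u\in\mathbb R^d} f(u)=g(u)+h(u),\tag{1}$$

where $g$ is convex with an $L$-Lipschitz gradient and $h$ is proper, lower semicontinuous (l.s.c.) and convex. Its solution set $S$ is the set of fixed points of the forward-backward operator

$$Ty=\mathrm{Prox}_{\lambda h}(y-\lambda\nabla g(y)).$$

FISTA [8] applies $T$ at extrapolated points and attains the rate $\mathcal O(1/t^2)$ for the objective gap. Shi et al. [18] and Attouch et al. [2] studied related methods with a gradient correction, which is a discrete form of the Hessian-driven damping of [1]. He and Fang [13] used subgradient corrections for Problem (1). Barik and Pattanaik [6] discretized the high-resolution equation

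$$\ddot X+\frac\alpha t\dot X+\beta\sqrt s\,\nabla^2f(X)\dot X+\Big(1+\frac{\alpha\sqrt s}{t}\Big)\nabla f(X)=0$$

and obtained the following method.

> **Algorithm 1 (IFBASC [6]).** Choose $u_1=u_2$, $\omega_1$ and $\sigma_2$, and put $s=\lambda/(1+\beta)$. For $t\ge2$, compute
>
> $$\begin{aligned}\omega_t&=u_t+\Big(1-\frac{\alpha}{t-1}\Big)(u_t-u_{t-1})+s\Big(\beta-\frac{\alpha}{t-1}\Big)\big(\sigma_t+\nabla g(\omega_{t-1})\big),\\ u_{t+1}&=T\omega_t,\\ \sigma_{t+1}&=-\nabla g(\omega_t)-(u_{t+1}-\omega_t)/\lambda.\end{aligned}$$

The initialization in [6] is $\omega_1=u_1$ and $\sigma_2\in\partial h(u_1)$. We allow arbitrary $\omega_1$ and $\sigma_2$.

The analysis in [6] gives accelerated rates when $\lambda L<(2\beta+1)/(\beta+1)$, so steps close to $2/L$ call for a large $\beta$. However, its energy estimate starts only after at least $\beta-\alpha$ iterations. Moreover, the algorithm has an input that FISTA does not have, namely $\sigma_2$. This suggests two questions. *What does the algorithm do before its energy starts to decrease? Does it ever forget its initial subgradient?*

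The limit of an inertial method has been identified in special situations. For least squares with an affine constraint, FISTA converges to the projection of its starting point onto $S$; see Moursi et al. [16] and Bartz et al. [7]. For general convex problems, a particular minimizer can be enforced by adding a Tikhonov term; see, for example, Attouch et al. [3] and Shehu [17]. Mirror descent on linear models selects a Bregman projection determined by the mirror map [12]. The Newton dynamics $\dot v+v=0$, $v\in\partial f(X)$, along which the subgradient decays in a fixed direction, is classical. Its regularization is studied by Attouch and Svaiter [5], and its link with Hessian-driven damping goes back to [1].

We show that Algorithm 1 has a selection rule of its own, although it contains neither a Tikhonov term nor a mirror map. For large $\beta$, the correction preserves the direction of a vector $w$ determined by the initial data (Lemma 3). This pushes the iterates toward a point

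$$\bar u\in\arg\max_{u\in S}\langle w,u\rangle.\tag{2}$$

Under the consistency condition (11) below, $w=\sigma_2+\nabla g(\omega_1)$. When $w\in\partial f(u_1)$, the point $\bar u$ is a Bregman projection of $u_1$ onto $S$ with respect to *the objective itself*. It can be the point of $S$ farthest from $u_1$.

We measure the conditioning of (2) by

$$\psi(\varepsilon)=\operatorname{diam}S_\varepsilon,\qquad S_\varepsilon=\{u:\ f(u)\le\min f+\varepsilon,\ \langle w,u-\bar u\rangle\ge-\varepsilon\}.\tag{3}$$

### Main Contribution

Let $S$ be nonempty and bounded. Fix $\alpha\ge3$, $\lambda\in(0,2/L)$ and the initial data, and let $\beta$ be large.

(i) On the time scale $t\approx\beta$, the residual $\sigma_{t+1}+\nabla g(\omega_t)$ equals $e^{-t/\beta}w$ up to $\mathcal O(\beta^{-1/2}\log\beta)$ (Theorem 4).

(ii) We have $\limsup_{t\to\infty}\|u_t-\bar u\|\le C\,\psi(\beta^{-1/4})\log\beta$ (Theorem 8). Hence $\bar u$ is selected as $\beta\to\infty$ whenever $\psi(\varepsilon)=o(1/\log(1/\varepsilon))$.

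(iii) This condition is sharp. For a problem on the real line with $\psi(\varepsilon)=\mathcal O(1/\log(1/\varepsilon))$, the algorithm stops at the opposite endpoint of $S$ along a sequence $\beta_n\to\infty$ (Theorem 10).

(iv) Suppose that $\bar u$ is unique. If $S$ is a polytope and $f$ grows quadratically, the error is $\mathcal O(e^{-c\beta})$ (Theorem 11). If $g$ is affine and $h$ is polyhedral, the iterates stop exactly at $\bar u$ after $\mathcal O(\beta)$ steps (Theorem 12).

Our bounds apply to every cluster point of $\{u_t\}$. They do not rely on the convergence theorems of [6].

## 2 Preliminaries

**Assumption 1.** *The following conditions hold throughout.*

- *(a) The function $g:\mathbb R^d\to\mathbb R$ is convex, $\nabla g$ is $L$-Lipschitz, and $h$ is proper, l.s.c. and convex.*
- *(b) The set $S=\arg\min f$ is nonempty and bounded.*
- *(c) The parameters $\alpha\ge3$ and $\lambda\in(0,2/L)$, and the data $u_1=u_2,\ \omega_1,\ \sigma_2$, do not depend on $\beta$.*

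The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the data in Assumption 1 and on the number $K$ used below, but not on $\beta$ or on an iteration index. The parameter $\beta$ is always sufficiently large.

We use the following normalization in all proofs. Multiplying $g$, $h$ and $\sigma_2$ by $\lambda$, we may assume that $\lambda=1$ and $L<2$. Put $\kappa=1-L/2>0$. Fix $\bar u\in S$; from Section 5 on it will satisfy (2). Move the linear function $\langle\nabla g(\bar u),\cdot\rangle$ from $g$ to $h$, and shift $\sigma_2$ accordingly. Neither $T$ nor $\{u_t\}$ changes, and $\bar u$ now minimizes both $g$ and $h$. After subtracting constants, we have

$$g,h\ge0,\qquad g(\bar u)=h(\bar u)=0,\qquad \|\nabla g\|\le2\sqrt g,\qquad f(x)\ge c\|x-\bar u\|-C.\tag{4}$$

The third property follows from $\|\nabla g\|^2\le2Lg$, and it makes $\sqrt g$ a $1$-Lipschitz function. The last one holds because $S$ is bounded.

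For $v\in\mathbb R^d$, define the tilted objective and its defect by

$$H(v,x)=g(x+v)+h(x)-\langle v,x-\bar u\rangle,\qquad \mu(v)=\|v\|^2+\sup_x\Big\{\langle v,x-\bar u\rangle-\tfrac14f(x)\Big\}.$$

The function $\mu$ is modelled on the conjugate quantity used by Attouch and Czarnecki [4] in hierarchical minimization. It is convex and vanishes at $0$, so $\mu(\theta v)\le\theta\mu(v)$ for $\theta\in[0,1]$. By (4), it is bounded near $0$, and $H(v,\bar u)\le\|v\|^2\le\mu(v)$.

The first lemma records two standard forward-backward inequalities, the second in tilted form.

**Lemma 1.** *Let $x=Ty$ and $x'=Ty'$. Then:*

*(i) $\|x-x'\|^2+\kappa\|(y-x)-(y'-x')\|^2\le\|y-y'\|^2$.*

*(ii) For all $u,v\in\mathbb R^d$, with $q=y-x-v$,*

$$H(v,x)\le H(v,u)+\langle q,x-u\rangle+\tfrac L2\|q\|^2.$$

*Proof.* We have $y-x-\nabla g(y)\in\partial h(x)$. Put $P=(y-x)-(y'-x')$ and $Q=\nabla g(y)-\nabla g(y')$. Monotonicity of $\partial h$ and cocoercivity of $\nabla g$ give

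$$\langle P,x-x'\rangle\ge\langle Q,y-y'-P\rangle\ge\tfrac1L\|Q\|^2-\langle Q,P\rangle\ge-\tfrac L4\|P\|^2.$$

Expanding $\|x-x'+P\|^2$ proves (i). For (ii), add the inequalities

$$g(x+v)\le g(u+v)+\langle\nabla g(y),x-u\rangle+\tfrac L2\|q\|^2,\qquad h(x)\le h(u)+\langle y-x-\nabla g(y),x-u\rangle.\qquad\square$$

**Lemma 2.** *For $x\in\operatorname{dom}h$, $v\in\mathbb R^d$ and $0\le\theta'\le\theta\le1$,*

$$H(v,x)\ge\tfrac12f(x)-\langle v,x-\bar u\rangle-\|v\|^2\ge\tfrac14f(x)-\mu(v),\tag{5}$$

$$H(\theta'v,x)\le H(\theta v,x)+(\theta-\theta')\big(\tfrac54f(x)+3\mu(v)\big).\tag{6}$$

*Proof.* Since $\sqrt g$ is $1$-Lipschitz, $g(x)\le2g(x+v)+2\|v\|^2$, which gives (5). For $\tau\in[0,1]$,

$$-\frac{d}{d\tau}H(\tau v,x)\le2\big(\sqrt{g(x)}+\|v\|\big)\|v\|+\langle v,x-\bar u\rangle\le\tfrac54f(x)+3\mu(v).$$

Integration gives (6). $\square$

## 3 The Newton path

For $k\ge1$, put

$$x_k=u_{k+1},\qquad d_k=u_{k+1}-u_k,\qquad G_k=\sigma_{k+1}+\nabla g(\omega_k),\qquad p_k=\omega_{k+1}-x_k,$$

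$$\delta=\frac1{1+\beta},\qquad m_k=1-\frac\alpha k,\qquad \gamma_k=\delta\Big(1+\frac\alpha k\Big),\qquad \rho_k=1-\gamma_k,\qquad \nu_k=m_k-\rho_k=\delta-\frac{\alpha(1-\delta)}k.$$

With $\lambda=1$, Algorithm 1 reads

$$p_k=m_kd_k+\rho_kG_k,\qquad x_{k+1}=T(x_k+p_k),\qquad G_{k+1}=p_k-d_{k+1}.\tag{7}$$

For $k\ge2$ we have $\omega_k=x_k+G_k$, and therefore

$$\omega_{k+1}-\omega_k=m_kd_k-\gamma_kG_k,\tag{8}$$

$$p_k=p_{k-1}-\frac\alpha kd_k-\gamma_kG_k=\rho_kp_{k-1}+\nu_kd_k.\tag{9}$$

By (8) and nonexpansiveness of $T$, $\|d_{k+1}\|\le|m_k|\|d_k\|+\gamma_k\|G_k\|$ for $k\ge2$. Since $\prod_{l=i}^{k-1}|m_l|\le C(i/k)^\alpha$, this gives

$$\|d_k\|\le Ck^{-\alpha}+C\delta\sum_{i<k}\|G_i\|.\tag{10}$$

A superscript $\circ$ denotes the sequences generated from the same initial data with $\delta=0$. This amounts to replacing the coefficient $s(\beta-\frac{\alpha}{t-1})$ in Algorithm 1 by $\lambda$.

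**Lemma 3.** *The limit $w:=\lim_kG_k^\circ$ exists, and $\|p_k^\circ-\lambda w\|\le Ck^{-\alpha}$. If*

$$G_1-\nabla g(u_1+\lambda G_1)\in\partial h(u_1),\tag{11}$$

*then $w=G_1=\sigma_2+\nabla g(\omega_1)$.*

*Proof.* By (10), $\|d_k^\circ\|\le Ck^{-\alpha}$. By (9), $\|p_k^\circ-p_{k-1}^\circ\|\le Ck^{-\alpha-1}$. Together with (7), this proves the first assertion. Condition (11) means $T(x_1+G_1)=x_1$, and then $(x_k^\circ,G_k^\circ)$ is constant. $\square$

**Remark 1.** Condition (11) holds in each of the following cases:

- $g$ is affine and $\sigma_2\in\partial h(u_1)$;
- $\omega_1=u_1$, $\sigma_2\in\operatorname{int}\partial h(u_1)$ and $\lambda$ is small enough;
- the data come from one forward-backward step, that is, $u_1=T\omega_1$ and $\lambda G_1=\omega_1-u_1$.

**Theorem 4.** *Let Assumption 1 hold and fix $K\ge1$. For all large $\beta$ and $\sqrt\beta\le k\le K\beta$, we have $f(x_k)\le C$ and*

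$$\|G_k-e^{-k/\beta}w\|+\|p_k-\lambda e^{-k/\beta}w\|\le C\beta^{-1/2}\log\beta.$$

*Proof.* All indices in this proof are at most $K\beta+1$.

*Step 1: the residuals are bounded.* Let $M_k=\max_{i\le k}\|G_i\|$. By (10), $\|d_i\|/i\le Ci^{-\alpha-1}+C\delta M_i$. Summing the first form of (9), and then using (7) and (10), we get

$$M_{k+1}\le C+C\delta\sum_{i\le k}M_i.$$

Gronwall's inequality yields

$$\|G_k\|\le C,\qquad \|d_k\|\le C(k^{-\alpha}+\delta k).\tag{12}$$

*Step 2: the iterates are bounded and slow.* Put

$$D_k=\|d_k\|^2+\kappa\|G_k-G_{k-1}\|^2,\qquad \Phi_k=g(\omega_k)+h(x_k).$$

For $k\ge3$ we have $d_k=(\omega_k-\omega_{k-1})-(G_k-G_{k-1})$. Convexity of $g$ and $h$ therefore gives

$$\langle G_k,d_k\rangle\ge\Phi_k-\Phi_{k-1}-\langle\nabla g(\omega_k),G_k-G_{k-1}\rangle.$$

Let $k\ge2\alpha$. By Lemma 1(i), (8) and Young's inequality,

$$\begin{aligned}D_{k+1}&\le\|m_kd_k-\gamma_kG_k\|^2\\&\le m_k^2D_k-2m_k\gamma_k(\Phi_k-\Phi_{k-1})+\gamma_k^2\big(\kappa^{-1}\|\nabla g(\omega_k)\|^2+\|G_k\|^2\big).\end{aligned}$$

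Here $m_k\gamma_k=\delta(1-\alpha^2/k^2)$ and $\max\{m_k^2,\frac34\}\le1-\alpha^2/k^2\le1$. Divide by $1-\alpha^2/k^2$ and use (4) and (12). For $V_k=D_{k+1}+2\delta\Phi_k$, we obtain

$$V_k\le V_{k-1}+C\delta V_k+C\delta^2.\tag{13}$$

Let $k_1=\lfloor\sqrt\beta\rfloor$. By (12), $\|x_{k_1}\|\le C$ and $D_{k_1+1}\le C\delta$. Lemma 1(ii), with $v=G_{k_1}$ and $u=\bar u$, gives $\Phi_{k_1}\le C$. Thus $V_{k_1}\le C\delta$, and (13) gives $V_k\le C\delta$ for $k\ge k_1$. Consequently $f(x_k)\le2\Phi_k+2\|G_k\|^2\le C$ for $k\ge k_1$. Combining the bound on $V_k$ with (12), we also have

$$\|d_k\|\le C\big(k^{-\alpha}+\min\{\delta k,\sqrt\delta\}\big).\tag{14}$$

*Step 3: comparison with $\delta=0$.* Put $X_k=x_k-x_k^\circ$ and $Z_k=p_k-p_k^\circ+\frac{\alpha}{k+1}X_k$. From (7) and (9),

$$\|X_{k+1}\|\le|m_{k+1}|\|X_k\|+\|Z_k\|,\qquad Z_{k+1}=Z_k-\frac{\alpha X_{k+1}}{(k+1)(k+2)}-\gamma_{k+1}G_{k+1}.$$

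Let $Y_k=\max\{\|X_k\|/k,\|Z_k\|\}$. These relations give $Y_k\le C\delta$ for $k\le\alpha+1$, and $Y_{k+1}\le(1+\alpha/k)Y_k+C\delta$ for $k\ge\alpha$. Hence $Y_k\le C\delta k^\alpha$. For $n=\lceil\beta^{1/(2\alpha)}\rceil$, Lemma 3 now gives $\|p_n-w\|\le C\beta^{-1/2}$.

We have $|\nu_i|\le C/i$ in the present range of indices. The second form of (9) and (14) thus imply

$$\Big\|p_k-\Big(\prod_{i=n+1}^k\rho_i\Big)p_n\Big\|\le C\sum_{i=n+1}^k\frac{\|d_i\|}{i}\le C\beta^{-1/2}\log\beta.$$

The product equals $e^{-k/\beta}+\mathcal O(\delta n+\delta\log\beta)$. This proves the estimate for $p_k$. The one for $G_k=p_{k-1}-d_k$ follows from (14). $\square$

**Remark 2.** The form of the correction in [6] matters. If $\beta-\frac{\alpha}{t-1}$ is replaced by $\beta-\frac{\beta}{t-1}$, in the spirit of [6, Remark 1], then $\rho_1=0$ and $\sigma_2$ is discarded at the first step.

## 4 Lyapunov function

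Theorem 4 does not identify the limit, since the iterates may still drift along $S$ after time $K\beta$. To control this drift, we subtract a decaying vector from the residual.

Let $j\ge3\beta$, and choose $v_j\in\mathbb R^d$ with $\mu(v_j)<\infty$. For $k\ge j$, put

$$v_{k+1}=\rho_kv_k,\qquad q_k=G_k-v_k,\qquad r_k=p_k-v_{k+1},\qquad R_k=\|x_k-\bar u\|,\qquad H_k=H(v_k,x_k).$$

In this range $\delta\le\gamma_k\le2\delta$. By (7),

$$r_k=m_kd_k+\rho_kq_k=d_{k+1}+q_{k+1}.\tag{15}$$

The next lemma adapts the energy of [6, Section 4], which is of the type introduced in [19], to the moving objective $H(v_k,\cdot)$.

**Lemma 5.** *Let $E=R_j^2+j^2\|r_j\|^2+\delta j^2\big(\max\{H_j,0\}+\mu(v_j)\big)$. Then*

$$\sup_{k\ge j}\delta k^2f(x_k)\le CE,\qquad \limsup_{k\to\infty}R_k^2\le CE,$$

*where $C$ depends only on $\alpha$.*

*Proof.* Put $a=\alpha-1$ and

$$\pi_k=a(x_k-\bar u)+kr_k,\qquad b_k=\delta(k+1+\alpha)-1,\qquad A_k=(k-1)b_{k-1}.$$

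From (15),

$$\pi_k=a(x_{k+1}-\bar u)+(k-a)d_{k+1}+kq_{k+1},\qquad \pi_{k+1}=\pi_k-b_kq_{k+1}.\tag{16}$$

Apply Lemma 1(ii) with $u=\bar u$ and with $u=x_k$. This gives

$$\langle\pi_k,q_{k+1}\rangle\ge kH_{k+1}-(k-a)H(v_{k+1},x_k)-a\|v_{k+1}\|^2+\kappa k\|q_{k+1}\|^2.$$

For large $\beta$ and $k\ge j-1$, we have $\delta k/2\le b_k\le\delta k\le2\kappa k$. Expanding $\|\pi_{k+1}\|^2$, we find

$$\tfrac12\|\pi_{k+1}\|^2+A_{k+1}H_{k+1}\le\tfrac12\|\pi_k\|^2+(k-a)b_kH(v_{k+1},x_k)+ab_k\|v_{k+1}\|^2.\tag{17}$$

Write $\vartheta_k=\prod_{i=j}^{k-1}\rho_i$, $\Delta_k=\vartheta_k-\vartheta_{k+1}$ and $\bar\mu=\mu(v_j)$. Define

$$J_k=H_k+\vartheta_k\bar\mu,\qquad \mathcal E_k=\tfrac12\|\pi_k\|^2+A_kJ_k.$$

By (5), $J_k\ge f(x_k)/4$. By (6),

$$H(v_{k+1},x_k)+\vartheta_{k+1}\bar\mu\le(1+5\Delta_k)J_k+2\Delta_k\bar\mu.$$

Since $a\ge2$, we also have $(k-a)b_k-A_k\le\delta(k-1)-b_k\le1$. Add $A_{k+1}\vartheta_{k+1}\bar\mu$ to both sides of (17). We obtain

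$$\mathcal E_{k+1}\le(1+A_k^{-1})(1+5\Delta_k)\mathcal E_k+2\bar\mu\,b_k(k\Delta_k+a\vartheta_k).$$

Now $\sum_kA_k^{-1}\le C$ and $\sum_k\Delta_k=1$. Since $\Delta_k\le2\delta\vartheta_k$, $\vartheta_k\le(1-\delta)^{k-j}$ and $\delta j\ge1$,

$$\sum_{k\ge j}b_k(k\Delta_k+a\vartheta_k)\le C\delta^2\sum_{k\ge j}k^2(1-\delta)^{k-j}\le C\delta j^2.$$

Hence $\sup_k\mathcal E_k\le CE$, which proves the first bound.

Finally, $T\bar u=\bar u$ gives

$$R_{k+1}\le\|x_k-\bar u+r_k+v_{k+1}\|\le\Big(1-\frac ak\Big)R_k+\frac{\|\pi_k\|+k\|v_{k+1}\|}{k}.\tag{18}$$

As $kv_{k+1}\to0$ and $\sum_k1/k=\infty$, it follows that $\limsup_kR_k\le a^{-1}\sup_k\|\pi_k\|$. $\square$

Lemma 5 needs a small value of $H_j$. The following estimate supplies one.

**Lemma 6.** *Let $i\ge j$ and $2\le n\le2\beta$. Suppose that $R_l\le\bar R$ for $i\le l\le i+n$, and that $\|r_l\|\le\bar r$ for $i\le l<i+n$. Then*

$$H_{i+n}\le C\big(\bar R^2/n+n\bar r^2+\mu(v_i)\big),$$

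*where $C$ depends only on $\kappa$.*

*Proof.* Put $\bar\mu=\mu(v_i)$ and $W_l=H_l+\bar\mu$, so that $W_l\ge f(x_l)/4$. Use Lemma 1(ii) with $u=x_l$, the identity $d_{l+1}=r_l-q_{l+1}$, and (6) with $v=v_l$. This gives

$$W_{l+1}+\tfrac\kappa2\|q_{l+1}\|^2\le(1+10\delta)W_l+C(\bar r^2+\delta\bar\mu).\tag{19}$$

Lemma 1(ii) with $u=\bar u$, together with $q_{l+1}=r_l-d_{l+1}$, gives

$$W_{l+1}\le\tfrac12(R_l^2-R_{l+1}^2)+\bar r\bar R+\|q_{l+1}\|^2+2\bar\mu.\tag{20}$$

Since $\|q_{i+1}\|\le\bar r+2\bar R$, we have $W_{i+1}\le C(\bar R^2+\bar r^2+\bar\mu)$.

Add $2/\kappa$ times (19) to (20), and sum over $i<l<i+n$. For large $\beta$ the terms $20\delta W_l/\kappa$ are absorbed by the left-hand side, so

$$\sum_{l=i+1}^{i+n}W_l\le C\bar R^2+Cn(\bar r^2+\bar r\bar R+\bar\mu).$$

Choose $l$ for which $W_l$ is at most the average, and iterate (19) from $l$ to $i+n$. The assertion follows from $\delta n\le2$ and $2\bar r\bar R\le\bar R^2/n+n\bar r^2$. $\square$

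## 5 Selection of the minimizer

From now on $\bar u$ satisfies (2). Fix any $K\ge3$ so large that $\mu$ is bounded near $e^{-K}w$, and put

$$j_0=\lceil K\beta\rceil,\qquad v=\frac{p_{j_0}}{\rho_{j_0}},\qquad \theta_k=\prod_{i=j_0}^{k-1}\rho_i,\qquad v_k=\theta_kv\quad(k\ge j_0).$$

We use the notation of Section 4 for this sequence $\{v_k\}$. Lemma 5 can then be started at any $j\ge j_0$. By construction $r_{j_0}=0$, and Theorem 4, applied with $K+1$, gives

$$\|v-e^{-K}w\|\le C\beta^{-1/2}\log\beta.\tag{21}$$

Note that $\theta_k$ changes by at most a constant factor in $2\beta$ steps.

**Lemma 7.** *For all $k\ge j_0$, we have $R_k\le C$ and*

$$\|r_k\|\le C\delta\Big(R_k+\theta_k+\delta\sum_{i=j_0}^{k-1}\frac{\theta_k}{\theta_i}R_i\Big).\tag{22}$$

*In particular, $\|r_k\|\le C\delta$.*

*Proof.* By Theorem 4 and (4), Lemma 5 applies at $j_0$ with $E\le C\delta j_0^2$. Thus $f(x_k)\le C$, and hence $R_k\le C$.

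By (9), $r_k=\rho_kr_{k-1}+\nu_kd_k$. Therefore $\zeta_k=r_k-\nu_k(x_k-\bar u)$ satisfies

$$\zeta_k=\rho_k\zeta_{k-1}+(\rho_k\nu_{k-1}-\nu_k)(x_{k-1}-\bar u).$$

In this range $|\nu_k|\le C\delta$ and $|\rho_k\nu_{k-1}-\nu_k|\le C\delta^2$, while $\|\zeta_{j_0}\|\le C\delta$. Solving the recursion gives (22). The last assertion follows from $\theta_k/\theta_i\le(1-\delta)^{k-i}$. $\square$

**Theorem 8.** *Let Assumption 1 hold. Let $w$ be given by Lemma 3, and let $\bar u$ and $\psi$ be given by (2) and (3). There is a constant $C$ such that, for all large $\beta$, the iterates of Algorithm 1 satisfy*

$$\limsup_{t\to\infty}\|u_t-\bar u\|\le C\,\psi(\beta^{-1/4})\log\beta.$$

*Proof.* Contracting $S_\varepsilon$ toward $\bar u$ shows that $\psi(\theta\varepsilon)\ge\theta\psi(\varepsilon)$ for $\theta\in[0,1]$. In particular, the normalization $\lambda=1$ changes $\psi$ by at most a constant factor. If $\psi(1)=0$, then $\operatorname{dom}f=\{\bar u\}$ and there is nothing to prove. Otherwise, put

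$$\varepsilon=\beta^{-1/4},\qquad \eta=\psi(\varepsilon),\qquad\text{so that}\quad c\varepsilon\le\eta\le C.$$

*Step 1: linear growth beyond the scale $\eta$.* Let $\hat x$ maximize $\langle w,\cdot\rangle$ on the compact convex set $Q=\{f\le\varepsilon\}$. Then $\hat x\in S_\varepsilon$, and

$$\Lambda:=\varepsilon+\langle w,\hat x-\bar u\rangle\in[\varepsilon,C\eta].$$

For $x\in Q$, write $\langle w,\hat x-x\rangle=\tau\Lambda$ with $\tau\ge0$. The point $\hat x+(x-\hat x)/(1+\tau)$ belongs to $S_\varepsilon$, so $\|x-\bar u\|\le(2+\tau)\eta$. Therefore

$$\langle w,x-\bar u\rangle\le(1-\tau)\Lambda\le\frac\Lambda\eta\big(3\eta-\|x-\bar u\|\big)\qquad(x\in Q).$$

Set $\ell=e^{-K}\Lambda/(2\eta)$. Then $c\varepsilon\le\ell\le C$ and $\ell\eta\ge c\varepsilon$. By (21), $\|v-e^{-K}w\|\le\ell$, so

$$\langle v,x-\bar u\rangle\le\ell(6\eta-\|x-\bar u\|)\qquad(x\in Q).$$

Now let $\theta_k\le\beta^{-1/3}$. For $x\notin Q$, (4) gives $\|x-\bar u\|\le Cf(x)/\varepsilon$, and hence $\theta_k(\|v\|+\ell)\|x-\bar u\|\le f(x)/4$. Moreover, $\|v_k\|^2\le\ell\eta\theta_k$. We conclude that, for every $x$,

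$$\|v_k\|^2+\langle v_k,x-\bar u\rangle-\tfrac14f(x)\le\ell\theta_k\big(7\eta-\|x-\bar u\|\big).$$

By the definition of $\mu$ and by (5),

$$\mu(v_k)\le7\ell\theta_k\eta,\qquad R_k\le7\eta+\frac{H_k}{\ell\theta_k}\qquad\text{whenever }\theta_k\le\beta^{-1/3}.\tag{23}$$

*Step 2: confinement.* Put $n=\lceil\beta\rceil$. Let $i_1$ and $i_2$ be the first indices at which $\theta_k\le\beta^{-1/3}$ and $\theta_k\le\beta^{-2/3}$, respectively. Given a constant $B\ge8$, let $j$ be the last index with

$$\ell\theta_j\ge B^2\delta\eta.$$

Since $\ell\theta_{i_2}\ge c\beta^{-11/12}$, we have $i_1+n<i_2$ and $i_2+n<j$ for large $\beta$. We claim that $B$ can be chosen so that

$$H_k\le(B-7)\ell\theta_k\eta\quad\text{and}\quad R_k\le B\eta\qquad(i_1+n\le k\le j).\tag{24}$$

By (23), the first inequality implies the second. We argue by induction on $k$, with constants $C$ that do not depend on $B$.

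First let $k\le i_2+n$. Lemmas 6 and 7 and (23) give $H_k\le C(\delta+\ell\theta_k\eta)$. Since $\ell\theta_k\eta\ge c\beta^{-11/12}$, we get $H_k\le C\ell\theta_k\eta$.

Next let $i_2+n<k\le j$, and assume (24) for the preceding indices. Split the sum in (22) at $i_1+n$. For $k-n\le l<k$, this gives

$$\|r_l\|\le C\delta\Big(B\eta+\frac{\theta_l}{\theta_{i_1+n}}\Big)\le C\delta B\eta,\tag{25}$$

because $\theta_l/\theta_{i_1+n}\le C\beta^{-1/3}\le\eta$. The first inequality in (18) then gives $R_k\le CB\eta$. By Lemma 6, (23) and the definition of $j$,

$$H_k\le C(\delta B^2\eta^2+\ell\theta_k\eta)\le C\ell\theta_k\eta.$$

Taking $B-7$ larger than the constants in these two cases proves (24).

*Step 3: the remaining motion.* Fix this $B$. By the definition of $j$,

$$\ell\theta_j\le2B^2\delta\eta,\qquad \theta_j\ge c\beta^{-5/4}.$$

The second bound gives $j\le C\beta\log\beta$. Estimate (25) now holds for $l=j$ as well. Together with (23) and (24), it yields

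$$R_j\le C\eta,\qquad \|r_j\|\le C\delta\eta,\qquad H_j\le C\delta\eta^2,\qquad \mu(v_j)\le C\delta\eta^2.$$

Thus Lemma 5 applies at $j$ with $E\le C(\delta j\eta)^2\le C\eta^2\log^2\beta$. $\square$

**Corollary 9.** *Let Assumption 1 hold.*

*(i) If $\psi(\varepsilon)=o(1/\log(1/\varepsilon))$ as $\varepsilon\to0$, then*

$$\lim_{\beta\to\infty}\limsup_{t\to\infty}\|u_t-\bar u\|=0.$$

*(ii) If $f$ is semialgebraic and the maximizer in (2) is unique, then $\limsup_t\|u_t-\bar u\|\le C\beta^{-c}$ for all large $\beta$.*

*Proof.* Part (i) is immediate. In (ii), the compact sets $S_\varepsilon$ decrease to $\{\bar u\}$, so $\psi(\varepsilon)\to0$. The function $\psi$ is semialgebraic, and a semialgebraic function that tends to zero at $0^+$ is $\mathcal O(\varepsilon^c)$ for some $c>0$ [9]. $\square$

The maximizer in (2) is unique exactly when the support function of $S$ is differentiable at $w$. This is the case for almost every $w\in\mathbb R^d$.

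We next show that the logarithm in Theorem 8 is necessary. In the example, a small velocity acquired after about $\beta\log\beta$ steps is damped so slowly that it carries the iterates across $S$.

**Theorem 10.** *Let $\alpha\ge3$, $\lambda=1$ and $g=0$ on $\mathbb R$. There are a proper l.s.c. convex function $h$ with $S=[-1,0]$ and $1\in\partial h(1)$, and a sequence $\beta_n\to\infty$, with the following properties. For $u_1=u_2=\omega_1=\sigma_2=1$, we have*

$$w=1,\qquad \bar u=0,\qquad \psi(\varepsilon)=\mathcal O\big(1/\log(1/\varepsilon)\big).$$

*Nevertheless, for every $n$, Algorithm 1 with $\beta=\beta_n$ satisfies $u_t=-1$ for all large $t$.*

*Proof.* Put $a=\alpha-1$, $\xi_0=1$ and $c_0=1/2$. For $n\ge1$, set

$$\xi_n=\frac{120a}{\log\beta_n},\qquad c_n=\frac{\xi_n}{40\beta_n}.$$

Choose the numbers $\beta_n$ successively, so large that

$$\xi_n<\tfrac12\xi_{n-1},\qquad c_n<c_{n-1},\qquad \log\beta_n\ge8(3+\alpha)/c_{n-1},$$

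and that the estimates below hold. Let $h$ equal $+\infty$ outside $[-1,1]$. On $[-1,1]$, let it be continuous, zero on $[-1,0]$, and of slope $c_n$ on $(\xi_{n+1},\xi_n)$. Then $h$ is convex, and Lemma 3 gives $w=1$.

If $x/2\in(\xi_{n+1},\xi_n]$ with $n\ge1$, then $h(x)\ge c_nx/2$ and $\log(1/c_n)\le2\log\beta_n\le480a/x$. Thus $\log(1/h(x))\le C/x$ for small $x>0$, which proves the bound on $\psi$.

Fix $n\ge1$ and $\beta=\beta_n$. By (7), $x_k=1$ for $k\le\alpha+1$. If some later $x_k$ equals $-1$, then $d_k\le0$ and $G_k\le0$. Hence $\omega_{k+1}\le-1$, and the iterates stay at $-1$. It therefore suffices to rule out the case in which $x_k>-1$ for all $k$.

In that case $G_k\ge0$. The maps $T$ and $\mathrm{Id}-T$ are nondecreasing, so (8) shows inductively that $\{x_k\}$ and $\{G_k\}$ are nonincreasing. In particular, $\sum_k|d_k|\le2$. The two forms of (9), with $p_k\ge d_{k+1}\ge-2$ and $\nu_k\le\delta$, give

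$$\delta\sum_{k\ge2}G_k\le3+\alpha,\qquad G_{k+1}\ge p_k\ge\prod_{i\le k}\rho_i-2\delta.\tag{26}$$

Let $N$ be the last index with $G_N>c_n$. It exists by the first bound in (26), and $x_N\ge\xi_n$. For $k\le\frac12\beta\log\beta$, the product in (26) is at least $\frac12\beta^{-1/2}$. Hence $N\ge\frac12\beta\log\beta$.

The inequality $x_k>\xi_n$ implies $G_k\ge c_{n-1}$. By (26), it holds for at most $1+(3+\alpha)/(\delta c_{n-1})<N-1$ indices. Therefore $x_{N-1}=x_N=\xi_n$. Moreover, $\rho_NG_N\le c_n$, since otherwise $\rho_NG_N\in\partial h(\xi_n)$ and $G_{N+1}=\rho_NG_N>c_n$.

It follows from (8) that $|d_k|\le2\delta c_n(k-N)$ for $k\ge N$. With $M=\lceil4\beta\rceil$, we get

$$\xi_n-x_{N+M+1}\le\delta c_n(M+1)(M+2)\le20\beta c_n=\xi_n/2.$$

Thus $G_k=c_n$ for $N<k\le N+M+1$. By (8), $d_{k+1}=m_kd_k-\gamma_kc_n$ for $N<k\le N+M$. Consequently,

$$p_{N+M}=d_{N+M+1}+c_n\le c_n-M\delta c_n(1-\alpha/N)^M\le-2c_n.$$

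Now use (16) with zero tilt, so that $\pi_k=ax_k+kp_k$. This sequence is nonincreasing for $k\ge N+M$, and

$$\pi_{N+M}\le a-c_n\beta\log\beta=-2a.$$

Hence, for $k\ge N+M$,

$$x_{k+1}\le\omega_{k+1}=x_k+\frac{\pi_k-ax_k}{k}\le x_k-\frac ak.$$

This contradicts $x_k>-1$. $\square$

## 6 Polyhedral solution sets

Suppose that $S$ is a polytope and that the maximizer in (2) is unique. Then there is $\ell_0>0$ such that $\langle w,x-\bar u\rangle+2\ell_0\|x-\bar u\|\le0$ at every vertex of $S$. By convexity, this inequality holds on all of $S$. Projecting onto $S$, we obtain

$$\langle w,x-\bar u\rangle\le-2\ell_0\|x-\bar u\|+(\|w\|+2\ell_0)\operatorname{dist}(x,S)\qquad(x\in\mathbb R^d).\tag{27}$$

**Theorem 11.** *Let Assumption 1 hold. Suppose that $S$ is a polytope, that the maximizer $\bar u$ in (2) is unique, and that $f-\min f\ge c\operatorname{dist}^2(\cdot,S)$ near $S$. Then there are $C,c'>0$ such that, for all large $\beta$,*

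$$\limsup_{t\to\infty}\|u_t-\bar u\|\le Ce^{-c'\beta}.$$

*Proof.* By convexity, $f\ge c\min\{\operatorname{dist}^2(\cdot,S),\operatorname{dist}(\cdot,S)\}$ everywhere. Choose $K$ in Section 5 so large that $e^{-K}(\|w\|+2\ell_0)\le c/4$, and put $\ell=e^{-K}\ell_0$. By (21) and (27), for all $x$ and all $k\ge j_0$,

$$\|v_k\|^2+\langle v_k,x-\bar u\rangle-\tfrac14f(x)\le C\theta_k^2-\ell\theta_k\|x-\bar u\|.$$

Hence

$$\mu(v_k)\le C\theta_k^2,\qquad \ell\theta_kR_k\le H_k+C\theta_k^2.\tag{28}$$

For a constant $B\ge2$, put $n=\lceil B^2\rceil$ and $j=j_0+\lfloor\beta^2/B^2\rfloor$. Let $\beta$ be so large that $n\le\beta$ and $j>j_0+n$. We show that $B$ can be chosen so that $R_k\le B\theta_k$ for $j_0\le k\le j$. Again, the constants $C$ do not depend on $B$.

For $k\le j_0+n$, Lemma 7 gives $R_k\le C\theta_k$. Let $j_0+n<k\le j$, and assume the claim for the preceding indices. By (22),

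$$\|r_l\|\le C\delta B\theta_l\big(1+\delta(l-j_0)\big)\le C\theta_l/B\qquad(j_0\le l<k).$$

By (18), $R_k\le CB\theta_k$. Lemma 6 now gives

$$H_k\le C\theta_k^2\big(B^2/n+n/B^2+1\big)\le C\theta_k^2,$$

and (28) yields $R_k\le C\theta_k$. A sufficiently large $B$ closes the induction.

These estimates show that Lemma 5 applies at $j$ with $E\le Cj^2\theta_j^2$. The assertion follows from $j\le C\beta^2$ and $\theta_j\le\exp(-\delta\lfloor\beta^2/B^2\rfloor)$. $\square$

For polyhedral objectives, we combine Theorem 4 with the exactness of small linear perturbations, an idea due to Mangasarian and Meyer [15].

**Theorem 12.** *Let Assumption 1 hold, let $g$ be affine, and let $h$ be polyhedral.*

*(i) If $\tau>0$ and $e^{-\tau}w\in\operatorname{int}\partial f(z)$, then for all large $\beta$ we have $u_t=z$ whenever $|t-\tau\beta|\le2$.*

*(ii) If the maximizer $\bar u$ in (2) is unique, there is $\tau>0$ such that, for all large $\beta$, $u_t=\bar u$ for every $t\ge\tau\beta$.*

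*Proof.* After normalization $g=0$, so $G_k\in\partial f(x_k)$ for $k\ge2$.

(i) For $k=t-1$, Theorem 4 gives $G_k\in\operatorname{int}\partial f(z)$. Monotonicity of $\partial f$ then forces $x_k=z$.

(ii) Hoffman's bound [14], applied to the polyhedral function $f$, gives $f\ge c\operatorname{dist}(\cdot,S)$. By (27), for a sufficiently large $\tau$,

$$f(x)\ge e^{-\tau}\langle w,x-\bar u\rangle+2\ell_0e^{-\tau}\|x-\bar u\|\qquad(x\in\mathbb R^d).$$

Thus $e^{-\tau}w\in\operatorname{int}\partial f(\bar u)$. By (i), $x_{k-1}=x_k=\bar u$ for $k=\lceil\tau\beta\rceil$. The convex set $\partial f(\bar u)$ contains $0$ and $G_k$, so it contains $p_k=\rho_kG_k$. Therefore $x_{k+1}=\mathrm{Prox}_f(\bar u+p_k)=\bar u$, and induction completes the proof. $\square$

## 7 Examples

Both examples use the initialization of [6].

### 7.1 Lasso problem

Let $g(u)=\frac12\|Mu-b\|^2$ and $h(u)=\varrho\|u\|_1$ with $\varrho>0$. The set $S$ is a polytope on which $Mu$ is constant. Moreover, $f-\min f\ge c\operatorname{dist}^2(\cdot,S)$ on each bounded set, for some $c>0$ depending on the set [10].

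Start from $u_1=u_2=\omega_1=0$, with $\|\sigma_2\|_\infty\le\varrho/2$. Condition (11) becomes

$$\|\sigma_2-\lambda M^TM(\sigma_2-M^Tb)\|_\infty\le\varrho.$$

It holds for all such $\sigma_2$ when $\lambda$ is small enough. Then $w=\sigma_2-M^Tb$, and (2) asks for the maximizer of $\langle\sigma_2,\cdot\rangle$ over $S$.

By Theorem 11, for almost every such $\sigma_2$, all cluster points of the iterates are exponentially close to one vertex of $S$. Every vertex is obtained for a nonempty open set of $\sigma_2$, although the starting point is always the origin.

For instance, take $M=(1\ \ 1)$, $b=2$, $\varrho=1$, $\lambda=1/5$ and $\sigma_2=(\epsilon,0)$ with $0<|\epsilon|\le1/10$. Condition (11) holds, and $S$ is the segment joining $(1,0)$ and $(0,1)$. By symmetry, FISTA started at the origin converges to $(\frac12,\frac12)$. As $\beta\to\infty$, Algorithm 1 selects $(1,0)$ if $\epsilon>0$ and $(0,1)$ if $\epsilon<0$.

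### 7.2 Linear programming

Let $g=\langle b,\cdot\rangle$, and let $h$ be the indicator function of a polytope $P$. Let $\sigma_2$ be normal to $P$ at $u_1\in P$, so that $w=b+\sigma_2$. For $\theta\in(0,1)$, the condition $\theta w\in\operatorname{int}\partial f(z)$ says that $z$ is the unique solution of

$$\min_{u\in P}\ \langle(1-\theta)b-\theta\sigma_2,u\rangle.$$

As $\theta$ decreases from $1$ to $0$, these vertices form the parametric simplex path of Gass and Saaty [11], also called the shadow-vertex path. There are finitely many of them. By Theorem 12(i), for all large $\beta$ the iterates visit each of them exactly, and in this order.

For instance, let $P$ be the triangle with vertices $(0,\epsilon)$, $(0,0)$ and $(1,0)$, where $\epsilon>0$. Take $b=(0,1)$, $u_1=(0,\epsilon)$ and $\sigma_2=(\epsilon/2,1)$. Then $S=[0,1]\times\{0\}$ lies at distance $\epsilon$ from $u_1$. By Theorem 12(ii), for all large $\beta$ the algorithm stops at $(1,0)$, the solution farthest from its starting point. In particular, there is no bound $\sup_t\|u_t-u^*\|\le C\|u_1-u^*\|$, $u^*\in S$, with $C$ independent of both $\beta$ and the problem.

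## 8 Conclusion

For a bounded solution set and large $\beta$, Algorithm 1 follows a Newton path during the phase that its usual energy estimate does not cover. The direction $w$ of this path continues to act afterwards. It selects the maximizer of $\langle w,\cdot\rangle$ over $S$ whenever $\psi(\varepsilon)=o(1/\log(1/\varepsilon))$, and this condition cannot be relaxed to $\mathcal O(1/\log(1/\varepsilon))$. For the Lasso and for linear programs, the initial subgradient can therefore be used to choose among the solutions. These results concern the location of the limit. They do not show that a large correction is faster, and the required size of $\beta$ depends on the problem.

## References

[1] F. Alvarez, H. Attouch, J. Bolte, and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *Journal de Mathématiques Pures et Appliquées*, 81:747–779, 2002.

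[2] H. Attouch, Z. Chbani, J. Fadili, and H. Riahi. First-order optimization algorithms via inertial systems with Hessian driven damping. *Mathematical Programming*, 193:113–155, 2022.

[3] H. Attouch, Z. Chbani, and H. Riahi. Accelerated gradient methods with strong convergence to the minimum norm minimizer: a dynamic approach combining time scaling, averaging, and Tikhonov regularization. arXiv:2211.10140, 2022.

[4] H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *Journal of Differential Equations*, 248:1315–1344, 2010.

[5] H. Attouch and B. F. Svaiter. A continuous dynamical Newton-like approach to solving monotone inclusions. *SIAM Journal on Control and Optimization*, 49:574–598, 2011.

[6] M. Barik and S. R. Pattanaik. Inertial forward-backward methods with subgradient-based corrections. Preprint.

[7] S. Bartz, H. H. Bauschke, Y. Gao, and W. M. Moursi. Strong convergence of FISTA for affinely constrained convex quadratic minimization. arXiv:2604.01636, 2026.

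[8] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[9] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[10] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

[11] S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly*, 2:39–45, 1955.

[12] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. arXiv:1802.08246, 2018.

[13] X. He and Y. Fang. Accelerated forward-backward algorithms with subgradient corrections. *Computational Optimization and Applications*, 2025.

[14] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

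[15] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17:745–752, 1979.

[16] W. M. Moursi, A. Naguib, V. Pavlovic, and S. A. Vavasis. Accelerated proximal gradient methods in the affine-quadratic case: strong convergence and limit identification. arXiv:2511.06560, 2025.

[17] Y. Shehu. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145, 2026.

[18] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Mathematical Programming*, 195:79–148, 2022.

[19] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.
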